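# Entropy inequalities and controllability for the multicomponent Boussinesq system with Navier boundary condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Boussinesq system with any number of diffusing scalars in a smooth bounded domain of dimension two or three, with linear Navier–slip and homogeneous Neumann conditions. The only control is a force supported in an arbitrary open set; no scalar equation is controlled. We determine the closure of the set of states reachable before any given time. The velocity is arbitrary, and the scalars are constrained only by an explicit family of entropy inequalities, which depends on the ratios of the diffusivities. If the diffusivities are pairwise distinct and the target trajectory is generic, the same inequalities are necessary and sufficient for small-time global exact controllability.

**Résumé.** On considère le système de Boussinesq à plusieurs scalaires, en dimension deux ou trois, avec conditions de Navier linéaires et de Neumann, contrôlé seulement par une force localisée. Des inégalités d'entropie caractérisent l'adhérence de l'ensemble atteignable. Pour des diffusivités distinctes et une trajectoire générique, elles caractérisent aussi la contrôlabilité exacte globale en temps petit.

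## 1. Introduction

A fluid often carries several buoyant quantities that diffuse at different rates, such as heat and salt. Suppose that it fills an insulated vessel and that we can only stir it in a small region. We ask which states can be reached.

Let $\Omega\subset\mathbb R^N$, $N=2$ or $3$, be a smooth bounded domain with outward normal $n$, and let $\omega\subset\Omega$ be nonempty and open. Set $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. With $(\nabla y)_{ij}=\partial_jy_i$, we write
$$Dy=\nabla y+\nabla y^t,\qquad \operatorname{rot}y=\nabla y-\nabla y^t,\qquad \mathcal N(y)=(Dy\,n+Ay)_{tg},$$
where $A$ is a smooth symmetric matrix field on $\partial\Omega$ and $tg$ denotes the tangential part. Fix $m\ge1$, $b\in\mathbb R^m$ and $K=\operatorname{diag}(\kappa_1,\dots,\kappa_m)$ with $\kappa_i>0$. The velocity $y$ and the scalars $\theta=(\theta_1,\dots,\theta_m)$ satisfy
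$$\begin{cases}y_t-\Delta y+(y\cdot\nabla)y+\nabla p=u1_\omega+(b\cdot\theta)e_N,\quad\nabla\cdot y=0&\text{in }Q,\\ \theta_t-K\Delta\theta+(y\cdot\nabla)\theta=0&\text{in }Q,\\ y\cdot n=0,\quad\mathcal N(y)=0,\quad\partial_n\theta=0&\text{on }\Sigma,\\ (y,\theta)(\cdot,0)=X^0=(y^0,\theta^0)&\text{in }\Omega.\end{cases}\tag{1}$$
A *trajectory* is a solution $\bar X=(\bar y,\bar\theta)$ with $u=0$. The linearization around it, with the same boundary conditions, is
$$\begin{cases}w_t-\Delta w+(\bar y\cdot\nabla)w+(w\cdot\nabla)\bar y+\nabla p=u1_\omega+(b\cdot\vartheta)e_N,\quad\nabla\cdot w=0,\\ \vartheta_t-K\Delta\vartheta+(\bar y\cdot\nabla)\vartheta+(w\cdot\nabla)\bar\theta=0.\end{cases}\tag{2}$$

For $m=1$, controllability to trajectories goes back to Fursikov and Imanuvilov [12] and Guerrero [14]. Components of the force were then removed in [10, 3], by Montoya [21] for Navier and Neumann conditions, and recently in [15].

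Global results rest on Coron's return method [5]. For the Navier–Stokes system they were proved with Navier conditions in [8, 20] and with no-slip conditions in [19, 16]. Fluid patches are moved in [13, 20]. For the Boussinesq system, see [4], and [22, 23] for approximate controllability through the temperature alone.

All these results on the Boussinesq system use a control acting on the temperature. Here we keep the $N$ components of the force and remove that control, for all the scalars at once. The system is then irreversible, and the problem is to find all the obstructions.

The adjoint of (2), for $Y=(\varphi,\psi)$ and again with the same boundary conditions, is
$$\begin{cases}-\varphi_t-\Delta\varphi-(\bar y\cdot\nabla)\varphi+(\nabla\bar y)^t\varphi+\nabla\pi=-\sum_i\psi_i\nabla\bar\theta_i,\quad\nabla\cdot\varphi=0,\\ -\psi_t-K\Delta\psi-(\bar y\cdot\nabla)\psi=\varphi_Nb.\end{cases}\tag{3}$$
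We denote by $\|\cdot\|_p$ the $L^p(\Omega)$ norm, with $\|\cdot\|=\|\cdot\|_2$, and we set
$$H=\{y\in L^2(\Omega)^N:\nabla\cdot y=0,\ y\cdot n=0\},\quad W=H\cap H^1(\Omega)^N,\quad\mathcal X=W\times L^2(\Omega)^m.$$
Controls belong to $L^2(\omega\times(0,T))^N$. Solutions are always strong:
$$y\in L^2(0,T;H^2)\cap H^1(0,T;L^2)\cap C([0,T];W),\qquad\theta\in C([0,T];L^2)\cap L^2(0,T;H^1).$$
Let $\mathcal O_T\subset\mathcal X$ be the open set of data $\bar X^0=(\bar y^0,\bar\theta^0)$ whose trajectory exists on $[0,T]$.

The first result is an observability inequality in which $\psi$ is not observed.

**Theorem 1.1.** *Let the $\kappa_i$ be pairwise distinct and let $T>0$. There is a dense open subset $\mathcal G_T$ of $\mathcal O_T$ with the following property. For each $\bar X^0\in\mathcal G_T$ there are a compact interval $I\subset(0,T)$ of positive length and $C_0\ge1$ such that, whenever $[t,t+\tau]\subset I$ and $\lambda\ge C_0\tau^{-4}$, every solution of (3) on $[t,t+\tau]$ satisfies*
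$$\inf_{c\in\mathbb R^m}\|Y(t)-(0,c)\|\le e^{C_0\lambda}\|\varphi\|_{L^2(\omega\times(t,t+\tau))}+e^{-\lambda}\|Y(t+\tau)\|.\tag{4}$$

We call $\Phi\in C^\infty(\mathbb R^m)$ an *entropy* if $|\Phi(z)|\le C(1+|z|^2)$ and
$$\text{the matrix }\big((\kappa_i+\kappa_j)\,\partial_{ij}\Phi(z)\big)_{i,j}\text{ is positive semidefinite for all }z.\tag{5}$$
This is the usual compatibility condition between an entropy and a viscosity matrix. For $f,g\in L^2(\Omega)^m$, we write
$$g\preceq f\quad\text{if}\quad\int_\Omega\Phi(g)\,dx\le\int_\Omega\Phi(f)\,dx\ \text{ for every entropy }\Phi.$$
Linear functions are entropies, so this forces $\int_\Omega g=\int_\Omega f$. Let $\mathcal R_T(X^0)$ be the set of states taken at times $t<T$ by the controlled solutions of (1).

The second result is the principal one. It requires no smallness, no genericity and no condition on the positive numbers $\kappa_i$.

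**Theorem 1.2.** *For every $X^0\in\mathcal X$ and every $T\in(0,\infty]$, the closure of $\mathcal R_T(X^0)$ in $\mathcal X$ is*
$$W\times\{\theta\in L^2(\Omega)^m:\ \theta\preceq\theta^0\}.$$

Together, the two theorems give exact controllability.

**Theorem 1.3.** *Let the $\kappa_i$ be pairwise distinct, $T>0$ and $\bar X^0\in\mathcal G_T$. There is a control for which the solution of (1) equals $\bar X(T)$ at time $T$ in each of the following cases:*

*(a) $X^0$ is close enough to $\bar X^0$ in $\mathcal X$ and $\int_\Omega\theta^0=\int_\Omega\bar\theta^0$;*

*(b) $X^0$ is any element of $\mathcal X$ with $\bar\theta^0\preceq\theta^0$.*

*Moreover, there is a dense $G_\delta$ set $\mathcal G\subset\mathcal X$ such that, for $\bar X^0\in\mathcal G$, a state $X^0\in\mathcal X$ can be driven onto $\bar X$ in arbitrarily small time if and only if $\bar\theta^0\preceq\theta^0$.*

Some targets must be excluded: by backward uniqueness, a nonconstant scalar never becomes constant.

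When the diffusivities are equal, $\preceq$ is the convex order. For $m=1$ this is majorization, whose link with rearrangements is classical [24]. With unequal diffusivities the order is different.

**Example 1.4.** *Let $g\in L^2(\Omega)$ have the standard normal law for the measure $dx/|\Omega|$. Then $(c_1g,\dots,c_mg)\preceq(g,\dots,g)$ if and only if the Pick matrix $\big(\frac{1-c_ic_j}{\kappa_i+\kappa_j}\big)_{i,j}$ is positive semidefinite. For $m=2$ and $c_2=0$, the condition is*
$$|c_1|\le\frac{|\kappa_1-\kappa_2|}{\kappa_1+\kappa_2}.$$

The convex order would force $c_1=c_2$, and componentwise majorization would allow all $|c_i|\le1$. If heat diffuses a hundred times faster than salt, then for these data stirring can make the salinity as uniform as we wish while keeping 98% of the temperature amplitude.

We use the following standard consequences of the energy method and of elliptic regularity for the Stokes operator with Navier conditions.

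- **(F1)** System (1) is locally well posed in $\mathcal X$, with continuous dependence on the data. The norm $\|\theta(t)\|$ is nonincreasing. A solution can be continued as long as $\|y\|_4$ stays bounded.
- **(F2)** Trajectories are smooth for $t>0$. For $t_1>0$, the map $\bar X^0\mapsto\bar X$ is $C^1$ from $\mathcal O_T$ to each $C^k(\overline\Omega\times[t_1,T])$, and its derivative is given by (2) with $u=0$.
- **(F3)** For $0<t_1\le t<t'\le T$, solutions of (3) satisfy $\|\partial_t^aY(t)\|_{H^k}\le C(t'-t)^{-a-k/2}\|Y(t')\|$. The same holds forward in time for (2) with $u=0$.
- **(F4)** Backward uniqueness [1] holds for strong solutions of these linear systems when the lower order terms are bounded in $L^2(\Omega)$ by $g(t)$ times the $H^1$ norm of the solution, with $g\in L^2(0,T)$.

Theorem 1.1 is proved in Section 2. Section 3 shows that the force can rearrange the fluid at will. Theorems 1.2 and 1.3 are proved in Section 4. Throughout, we may assume that $\omega$ is a ball with $\overline\omega\subset\Omega$.

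## 2. A new observability inequality

We first bound $\nabla\psi$ pointwise by derivatives of $\varphi$. This is algebraic solvability, as used by Coron and Lissy [7]. We obtain it by a dimension count, which exploits the fact that $\bar\theta$ and $\psi$ diffuse in opposite directions of time.

Give $t^ax^\beta$ the weight $2a+|\beta|$. Let $\mathbb H_k$ be the space of homogeneous polynomials of weight $k$, and let $\mathbb P_k=\bigoplus_{l\le k}\mathbb H_l$. Let $\mathbb K_k(a)$ be the kernel of $\partial_t-a\Delta$ in $\mathbb H_k$. Restriction to $t=0$ identifies it with the homogeneous polynomials of degree $k$ in $x$, so its dimension is $d_k=\binom{k+N-1}{N-1}$. We put $d_k=0$ for $k<0$.

**Lemma 2.1.** *Let $\bar X^0\in\mathcal O_T$ with $\bar\theta^0\in H^1$, let $(x_0,t_0)\in Q$, $1\le j\le m$ and $h\in\mathbb K_k(\kappa_j)$. There is a solution of (2) with $u=0$ and initial datum in $\mathcal X$ whose Taylor polynomial of weight $\le k$ at $(x_0,t_0)$ is $(0,he_j)$.*

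*Proof.* These Taylor polynomials form a finite-dimensional space $S$. Since $\bar X\in L^2(0,T;H^2)$, (F4) applies to (3). Hence the values of the solutions of (2) at any time $t'<t_0$ are dense in $H\times L^2$. By (F3), $S$ also contains the Taylor polynomials of solutions starting at time $t'$.

Start at $t_0-\varepsilon^2$ from $(0,\Theta((x-x_0)/\varepsilon)e_j)$, where $\Theta\in C_c^\infty(\mathbb R^N)$, and call the solution $(w,\vartheta)$. The energy estimates give $\|\vartheta\|\le C\varepsilon^{N/2}$, and then $\|w\|\le C\varepsilon^{2+N/2}$. By (F3), the functions $(w,\vartheta)(x_0+\varepsilon x,t_0+\varepsilon^2t)$ are bounded in $C^\infty_{loc}(\mathbb R^N\times(-1,0])$. The lower order terms disappear in this scaling, so they converge to $(0,e^{\kappa_j(t+1)\Delta}\Theta\,e_j)$.

The Taylor polynomial of $\varepsilon^k(w,\vartheta)$ therefore tends to the part of weight exactly $k$ of this limit, which thus belongs to $S$. The functionals $\Theta\mapsto\partial^\beta e^{\kappa_j\Delta}\Theta(0)$ are linearly independent, so $\Theta$ can be chosen to make that part equal to $(0,he_j)$. ∎

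**Proposition 2.2.** *Let the $\kappa_i$ be pairwise distinct and let $J=N(m+1)(2m+1)$. For $\bar X^0$ in a dense open set $\mathcal G_T\subset\mathcal O_T$, there are a ball $B\Subset\omega$ and a compact interval $I\subset(0,T)$ with $0<|I|\le1$ such that smooth solutions of (3) satisfy, pointwise in $\overline B\times I$,*
$$|\nabla\psi|\le C\sum_{|\gamma|\le J+2}|\partial_{x,t}^\gamma\varphi|.\tag{6}$$

*Proof.* Put $\mathcal B(\psi,\theta)=\sum_i\nabla\psi_i\wedge\nabla\theta_i$. Given $(\bar X^0,x_0,t_0)\in\mathcal O_T\times\omega\times(0,T)$, take $(x_0,t_0)$ as origin and define a linear map on $\mathbb P_J^m$ by
$$M\psi=\big(\psi_t+K\Delta\psi+(\bar y\cdot\nabla)\psi,\ \mathcal B(\psi,\bar\theta)\big),$$
where the two Taylor series are truncated at weights $J-2$ and $J-1$ respectively.

Let $\mathcal G_T$ be the set of those $\bar X^0$ for which, for some $(x_0,t_0)$ and on a whole neighborhood of $(\bar X^0,x_0,t_0)$, the rank of $M$ is constant and
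$$M\psi=0\ \Longrightarrow\ \nabla\psi(0)=0.\tag{7}$$
This set is open. On such a neighborhood the pseudo-inverse of $M$ is continuous, so $|\nabla\psi(0)|\le C|M\psi|$ locally uniformly. Apply this to the Taylor polynomial of a solution of (3). The second equation and the curl of the first express $M\psi$ through derivatives of $\varphi$, which gives (6).

It remains to prove density. Let $\mathcal O'\subset\mathcal O_T$ be nonempty and open. By Lemma 2.1 with $k=1$, none of the vectors $\nabla\bar\theta_i(x_0,t_0)$ vanishes on a nonempty open set of triples. Ranks are lower semicontinuous and bounded. Hence $\mathcal O'\times\omega\times(0,T)$ has a nonempty open subset on which all these vectors are nonzero, and on which both $M$ and $\psi\mapsto(M\psi,\nabla\psi(0))$ have constant rank. If the two ranks agree, (7) holds there and $\mathcal O'$ meets $\mathcal G_T$.

Suppose that they differ. Pick a triple in this subset with $\bar\theta^0\in H^1$, and $\psi\in\ker M$ with $\nabla\psi_j(0)\ne0$ for some $j$. By (F2) and the constancy of the rank, $\psi$ extends to a $C^1$ function of $\bar X^0$ with values in $\ker M$. Differentiating $M\psi=0$, we find that the truncation of
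$$\big((w\cdot\nabla)\psi,\ \mathcal B(\psi,\vartheta)\big)$$
belongs to the range of $M$, for every uncontrolled solution $(w,\vartheta)$ of (2). Choose the solutions $(w_h,\vartheta_h)$ of Lemma 2.1 linearly in $h$. Then the map
$$(\psi',h)\longmapsto M\psi'+\big((w_h\cdot\nabla)\psi,\ \mathcal B(\psi,\vartheta_h)\big),\qquad(\psi',h)\in\bigoplus_{k\le J}\mathbb H_k^m\times\mathbb K_k(\kappa_j),\tag{8}$$
has rank at most $m\dim\mathbb P_J$.

We now bound this rank from below. Choose a plane on which the $m+1$ vectors $\nabla\psi_j(0)$, $\nabla\bar\theta_i(0)$ have nonzero projections, and keep only the component of $\mathcal B$ along this plane. The map (8) is block triangular with respect to the weight. Its $k$-th diagonal block is
$$(\psi',h)\longmapsto\Big((\partial_t+K\Delta)\psi',\ Z_0h+\sum_{i=1}^mZ_i\psi_i'\Big)\in\mathbb H_{k-2}^m\times\mathbb H_{k-1},$$
where $Z_0,\dots,Z_m$ are derivatives along nonzero constant vectors.

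Set $a_0=\kappa_j$ and $a_i=-\kappa_i$ for $i\ge1$. These $m+1$ numbers are distinct. The kernel of the block consists of the families $h_i\in\mathbb K_k(a_i)$ with $\sum_{i=0}^mZ_ih_i=0$. Applying $\prod_{l\ne i}(\partial_t-a_l\Delta)$ to this relation gives $\Delta^mZ_ih_i=0$ for each $i$.

A nonzero homogeneous operator with constant coefficients is surjective on polynomials. So the kernel of the block has dimension at most $(m+1)(d_k-d_{k-2m-1})$. Since $\sum_{k\le J}d_k=(1+J/N)d_J$, the rank of (8) is at least
$$m\dim\mathbb P_J+(1+J/N)d_J-(m+1)(2m+1)d_J>m\dim\mathbb P_J.$$
This is a contradiction. ∎

*Proof of Theorem 1.1.* We use an interior Carleman estimate and, as in [6], absorb the contribution of the boundary by regularity estimates.

By [11], there is $\eta\in C^\infty(\overline\Omega)$, positive in $\Omega$ and zero on $\partial\Omega$, whose critical points all lie in $B$. Extend it to a slightly larger domain $\widetilde\Omega$, with $\eta<0$ and $\nabla\eta\ne0$ outside $\overline\Omega$. Let $\alpha=e^{\mu\eta}-1$ with $\mu$ large and fixed. For $a\in\mathbb R$, large $\lambda$ and $v\in C_c^\infty(\widetilde\Omega\times\mathbb R)$, we have the classical estimate
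$$\iint e^{2\lambda\alpha}(\lambda^3v^2+\lambda|\nabla v|^2)\le C\iint e^{2\lambda\alpha}|av_t+\Delta v|^2+e^{C\lambda}\iint_{B\times\mathbb R}(v^2+|\nabla v|^2).\tag{9}$$
To recall why, put $f=e^{\lambda\alpha}v$ and $Sf=\Delta f+\lambda^2|\nabla\alpha|^2f$. As $\alpha$ does not depend on $t$, the first integral on the right is at least
$$\iint|Sf|^2+4\lambda\,\alpha''(\nabla f,\nabla f)+\big(4\lambda^3\alpha''(\nabla\alpha,\nabla\alpha)-\lambda\Delta^2\alpha\big)f^2.$$
Outside $B$ we have $\alpha''\ge-C\mu e^{\mu\eta}$ and $\alpha''(\nabla\alpha,\nabla\alpha)\ge c\mu^4e^{3\mu\eta}$. The gradient is recovered by pairing $Sf$ with $\lambda\mu^{3/2}e^{\mu\eta}f$.

Translate the time interval to $[0,\tau]$ and let $\lambda\ge\tau^{-4}$ be large. Let $\chi(t)$ be a cutoff supported in $I'=[\tau/8,7\tau/8]$, equal to $1$ on $[\tau/4,3\tau/4]$, with $|\chi'|\le C/\tau$. Set
$$\rho(t)=e^{-L\lambda(t/\tau-1/2)^2},\qquad L=16(\max\alpha+4),\qquad|v|_\lambda=\|e^{\lambda\alpha}\chi\rho\,v\|_{L^2(\Omega\times(0,\tau))}.$$
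Then $|\rho'|\le L\lambda^{5/4}\rho$, and $e^{\lambda\alpha}\rho\le e^{-4\lambda}$ wherever $\chi\ne1$. Put
$$\mathcal E=e^{C\lambda}\sup_{I'}\big(\|\varphi\|_{C^2(\overline B)}+\|\psi\|_{C^1(\overline B)}\big)^2+e^{-6\lambda}\|Y(\tau)\|^2.$$

Let $v$ be a component of $Y$ or of $\operatorname{rot}\varphi$. Apply (9) to $\chi\rho$ times a Sobolev extension of $v$ supported in $\widetilde\Omega$. We have $e^{\lambda\alpha}\le1$ outside $\Omega$ and $e^{\lambda\alpha}\ge1$ inside. The terms containing $\rho'$ are absorbed, since $\lambda^{5/2}\ll\lambda^3$. Those containing $\chi'$ are bounded by $\mathcal E$, by (F3). Hence
$$\lambda^3|v|_\lambda^2+\lambda|\nabla v|_\lambda^2\le C|av_t+\Delta v|_\lambda^2+C\int_{I'}\rho^2\big(\|v\|_{H^2}^2+\|v_t\|^2\big)dt+C\mathcal E.\tag{10}$$

We use (10) with $a=1$ for $\operatorname{rot}\varphi$, with $a=0$ for $\varphi$, and with $a=1/\kappa_i$ for $\psi_i$. In each case (3), or the identity $\Delta\varphi=\nabla\cdot\operatorname{rot}\varphi$, gives
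$$|av_t+\Delta v|\le C(|\nabla\operatorname{rot}\varphi|+|\nabla Y|+|Y|).$$
Multiply the inequalities for $\varphi$ and $\psi$ by $\lambda$, and bound $\lambda|\nabla\operatorname{rot}\varphi|_\lambda^2$ by the inequality for $\operatorname{rot}\varphi$. After absorption,
$$\lambda^4|Y|_\lambda^2\le C\int_{I'}\rho^2\big(\|Y\|_{H^3}^2+\|Y_t\|_{H^1}^2+\lambda\|Y\|_{H^2}^2+\lambda\|Y_t\|^2\big)dt+C\lambda\mathcal E.$$

Apply (F3) with $t'=t+\lambda^{-5/4}$, for which $\rho(t)\le C\rho(t')$. The integral is at most
$$C\lambda^{15/4}\int_0^\tau\rho^2\|Y\|^2dt\le C\lambda^{15/4}(|Y|_\lambda^2+\mathcal E).$$
Thus $|Y|_\lambda^2\le\mathcal E$ for large $\lambda$. Considering times near $\tau/2$, we also have $|Y|_\lambda^2\ge c\lambda^{-5/4}\|Y(0)\|^2$. Therefore
$$\|Y(0)\|\le e^{C\lambda}\sup_{I'}\big(\|\varphi\|_{C^2(\overline B)}+\|\psi\|_{C^1(\overline B)}\big)+e^{-2\lambda}\|Y(\tau)\|.\tag{11}$$

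Let $c$ be the value of $\psi$ at the center of $B$ at time $\tau/2$, so that $|c|\le C\tau^{-1}\|Y(\tau)\|$. The pair $Y-(0,c)$ also solves (3), with another pressure, and we apply (11) to it. Estimate (6) controls $\nabla\psi$. The equation for $\psi$, tested against a function of $C_c^\infty(B)$ with integral one, then controls the variation of $\psi$ in time. So the supremum in (11) is at most
$$C\|\varphi\|_{C^{J+2}(\overline B\times I')}\le C\tau^{-k}\|\varphi\|_{L^2(B\times I')}^{1/2}\|Y(\tau)\|^{1/2}$$
for some fixed $k$, by interpolation and (F3). Young's inequality gives (4). ∎

## 3. Rearranging the fluid

Write $X\rightsquigarrow_tX'$ if $X'$ lies in the closure of $\mathcal R_T(X)$ for every $T>t$. This relation is closed in $X'$. By (F1), $X\rightsquigarrow_tX'\rightsquigarrow_{t'}X''$ implies $X\rightsquigarrow_{t+t'}X''$.

The *law* of $f\in L^2(\Omega)^m$ is the image of $dx/|\Omega|$ under $f$. Convergence of laws will mean weak convergence together with convergence of the second moments.

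**Proposition 3.1.** *If $y^0,y^1\in W$ and $\theta^0,\theta^1$ have the same law, then $(y^0,\theta^0)\rightsquigarrow_0(y^1,\theta^1)$.*

We need three lemmas. A *cube permutation* permutes by translations finitely many dyadic cubes of equal size with closures in $\Omega$, and fixes the other points.

**Lemma 3.2.** *If the laws of $f_k$ converge to that of $f$, there are cube permutations $\sigma_k$ such that $\|f\circ\sigma_k-f_k\|\to0$.*

*Proof.* Given $\varepsilon>0$, choose finitely many disjoint Borel sets $E_l\subset\mathbb R^m$ of diameter less than $\varepsilon$, whose boundaries are null for the law of $f$ and which carry all but $\varepsilon$ of its mass. Then $|f_k^{-1}(E_l)|\to|f^{-1}(E_l)|$. Approximate these two families of sets by disjoint unions of equally many small cubes, and match the cubes. For large $k$, this gives $|f\circ\sigma_k-f_k|\le\varepsilon$ outside a set of measure $2\varepsilon|\Omega|$. We conclude because the $|f_k|^2$ are uniformly integrable. ∎

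Let $P$ be the Leray projector and let $\mathcal U=\{Pf:f\in C_c^\infty(\omega)^N\}$. Part (i) below is a standard ingredient of the return method; see [5] and [19, Section 2]. Part (ii) follows Brenier and Gangbo [2].

**Lemma 3.3.** *(i) For each $x\in\Omega$, some composition $\Psi^x$ of flows of fields in $\mathcal U$ sends $x$ into $\omega$.*

*(ii) Let $O_x=(\Psi^x)^{-1}(\omega)$. Let $\mathcal D$ be the group generated by the flows of smooth solenoidal fields with compact support in some $O_x$. Every cube permutation is a limit in measure of elements of $\mathcal D$.*

*Proof.* (i) The values of the fields of $\mathcal U$ span $\mathbb R^N$ at each $x\in\Omega$. This is clear in $\omega$. Suppose that $x\notin\omega$ and that $e\cdot Pf(x)=0$ for all $f$, and let $G$ be the Neumann function of $\Omega$. Then $x'\mapsto e\cdot\nabla_xG(x,x')$ is constant in $\omega$. Being harmonic, it is constant in $\Omega\setminus\{x\}$, and its singularity at $x$ forces $e=0$. The orbits of the flows are therefore open, and $\Omega$ is a single orbit.

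(ii) After subdivision, a cube permutation is a product of exchanges of two adjacent cubes whose union lies in some $O_x$. Such an exchange is a half-turn of the union followed by a half-turn of each cube.

For a box with section $\{|x_1|<a_1,\ |x_2|<a_2\}$, put $h=((x_1/a_1)^{2k}+(x_2/a_2)^{2k})^{1/k}$. This function is even and homogeneous of degree two. So all orbits of $\nabla^\perp h$ have the same period, and the flow at half this period is the half-turn. Multiplying $\nabla^\perp h$ by cutoff functions of $h$, and of $x_3$ if $N=3$, keeps it solenoidal. For large $k$ we obtain the half-turn outside a set of arbitrarily small measure. ∎

The next lemma keeps the solutions strong during the fast motions used below.

**Lemma 3.4.** *Let $t_\varepsilon\to0$. Let $y^\varepsilon$ be smooth solenoidal fields on $\overline\Omega\times[0,t_\varepsilon]$, tangent to $\partial\Omega$, such that*
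$$y^\varepsilon_t-\Delta y^\varepsilon+(y^\varepsilon\cdot\nabla)y^\varepsilon+\nabla p^\varepsilon=u^\varepsilon1_\omega+R^\varepsilon,\qquad\mathcal N(y^\varepsilon)=g^\varepsilon,$$
$$\int_0^{t_\varepsilon}\|\nabla y^\varepsilon\|_\infty\,dt\le C,\qquad\int_0^{t_\varepsilon}\Big(\|R^\varepsilon\|_4+\|g^\varepsilon\|_{L^4(\partial\Omega)}^{8/5}\Big)dt\to0.$$
*Consider (1) with control $u^\varepsilon$ and data in $\mathcal X$ such that $\|y(0)-y^\varepsilon(0)\|_4\to0$ and $\|\theta(0)\|\le C$. For small $\varepsilon$ the solution exists on $[0,t_\varepsilon]$, and $\sup_t\|y-y^\varepsilon\|_4\to0$.*

*Proof.* Let $r=y-y^\varepsilon$, $w=|r|^2r$, $E=\|r\|_4^4$ and $G=E+\int|r|^2|\nabla r|^2$. We have $\|w\|_{4/3}=E^{3/4}$ and $\|w\|_{W^{1,4/3}}\le CE^{1/4}G^{1/2}$, and $P$ is bounded on $L^p$ and $W^{1,p}$ for $1<p<\infty$. The Gagliardo–Nirenberg inequality for $|r|^2$ and the multiplicative trace inequality give
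$$\|w\|+\|w\|_{L^{4/3}(\partial\Omega)}+\|Pw\|_{L^{4/3}(\partial\Omega)}\le C(EG)^{3/8},\qquad\|r\|_{L^4(\partial\Omega)}\le C(EG)^{1/8}.$$
We multiply the projected equation for $r$ by $w$ and estimate each term.

The bracket $(y^\varepsilon\cdot\nabla)r-(r\cdot\nabla)y^\varepsilon$ belongs to $H$. Hence
$$P\big((y^\varepsilon\cdot\nabla)r+(r\cdot\nabla)y^\varepsilon\big)=(y^\varepsilon\cdot\nabla)r+(2P-\mathrm{Id})(r\cdot\nabla)y^\varepsilon,$$
and this term contributes at most $C\|\nabla y^\varepsilon\|_\infty E$. The term $(r\cdot\nabla)r$ and the buoyancy contribute at most $C(G^{1/2}+1)(EG)^{3/8}$.

Since $\Delta r=\nabla\cdot\operatorname{rot}r$ and $w-Pw$ is a gradient,
$$\int_\Omega P\Delta r\cdot w\le-(G-E)+\int_{\partial\Omega}\big(\partial_nr\cdot w-(\operatorname{rot}r)n\cdot(w-Pw)\big).$$
Differentiating $r\cdot n=0$ along the boundary shows that $(\partial_nr)_{tg}$ and $(\operatorname{rot}r)n$ both equal $\mathcal N(r)+O(|r|)$. So the boundary integral is at most $C(EG)^{1/2}+C\|g^\varepsilon\|_{L^4(\partial\Omega)}(EG)^{3/8}$.

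By Young's inequality, as long as $E\le1$,
$$E'\le C(1+\|\nabla y^\varepsilon\|_\infty)E+C\Big(1+\|R^\varepsilon\|_4+\|g^\varepsilon\|_{L^4(\partial\Omega)}^{8/5}\Big).$$
Gronwall's lemma and (F1) conclude the proof. ∎

For the scalars we use the following energy inequality, valid for smooth $\tilde\theta$ with $\partial_n\tilde\theta=0$:
$$\frac d{dt}\|\theta-\tilde\theta\|\le\|\tilde\theta_t-K\Delta\tilde\theta+(y\cdot\nabla)\tilde\theta\|.\tag{12}$$

*Proof of Proposition 3.1.* By Lemmas 3.2 and 3.3, it suffices to take $\theta^1=\theta^0\circ\Psi^{-1}$ with $\Psi\in\mathcal D$. A short free evolution changes $\theta^0$ arbitrarily little, so we may assume that $y^0$ is smooth. By density, we may assume that $y^1$ is smooth and that $\mathcal N(y^1)=0$.

Let $\xi\in C_c^\infty(\Omega)^N$ be solenoidal. We first approach $(y^0+\xi,\theta^1)$ in $L^4\times L^2$.

*Step 1. The inviscid flow.* A *loop at $x$* is a smooth time-dependent field in $\mathcal U$ made of three phases. The first realizes $\Psi^x$. The second is a solenoidal field supported in $\omega$, possibly zero. The third retraces the first. Near $\partial\Omega$, a loop is odd in time about its midpoint. By conjugation, each generator of $\mathcal D$ is the flow of a loop.

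The field $\xi'=(\nabla\Psi)^t\,(y^0+\xi)\circ\Psi-y^0$ has compact support. Write $\xi'=\sum_l\xi_l$, a finite sum with $\xi_l\in C_c^\infty(O_{x_l})^N$. Let $U(s)=Pf(s)$, with $f\in C_c^\infty(\omega\times(0,1))^N$, consist of one loop at each $x_l$ with zero second phase, followed by loops realizing $\Psi$. Its flow $\Psi_s$ equals $\Psi$ for $s\ge1$.

As in [19, Section 3], we transport the velocity as a one-form. Define $\tilde z$ by
$$(\nabla\Psi_s)^t\,\tilde z(s)\circ\Psi_s=y^0+\sum_l\gamma_l(s)\xi_l,$$
where $\gamma_l$ goes smoothly from $0$ to $1$ during the second phase of the loop at $x_l$. Then $\tilde z(0)=y^0$, $\tilde z(s)=y^0+\xi$ for $s\ge1$, and
$$\tilde z_s+(U\cdot\nabla)\tilde z+(\nabla U)^t\tilde z\quad\text{is supported in }\omega.\tag{13}$$

*Step 2. The boundary layer.* Let $d$ be the distance to $\partial\Omega$ and let $\beta=U\cdot\nabla d/d$. Both are smooth in a collar. Following [17], let the tangent field $v(s,x,Z)$ solve, for $x\in\partial\Omega$ and $Z>0$,
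$$v_s+\mathcal L_Uv+\beta Zv_Z-v_{ZZ}=0,\qquad v_Z|_{Z=0}=\mathcal N(U),\qquad v|_{s=0}=0,\tag{14}$$
where $\mathcal L_Uv=((U\cdot\nabla)v+(\nabla U)^tv)_{tg}$. Pulling back by $\Psi_s$ and rescaling $Z$ turns (14) into a family of one-dimensional heat equations with time-dependent diffusivity. Thus $v$ is smooth and decays rapidly in $Z$.

As in [8], the decay of $v$ for $s\ge1$ depends on its moments. Here no control reaches the wall, but the retracing cancels the one moment that we need. Indeed, $\bar v=\int_0^\infty v\,dZ$ solves
$$\bar v_s+\mathcal L_U\bar v-\beta\bar v+\mathcal N(U)=0,$$
in which every term except $\bar v_s$ is linear in $U$. By uniqueness, $\bar v$ is even about the midpoint of each loop. It therefore vanishes at the end of each loop, and for $s\ge1$.

For $s\ge1$, the function $V=-\int_Z^\infty v\,dZ'$ thus solves the heat equation with $V|_{Z=0}=0$. Its odd extension is the derivative of a solution with rapidly decreasing data. With $\langle s\rangle=1+s$, we obtain, for all $s\ge0$ and all $\gamma,j,k$,
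$$|\partial_x^\gamma\partial_Z^jV|\le C\langle s\rangle^{-1-j/2}\big(1+Z\langle s\rangle^{-1/2}\big)^{-k}.\tag{15}$$

*Step 3. The approximate solution.* Extend $V$ in $x$ as a constant along the normals, and multiply it by a cutoff of the collar. Then $V\cdot\nabla d=0$. We still write $v=V_Z$. For any profile $F$, put $[F]=F(t/\varepsilon,x,d(x)/\sqrt\varepsilon)$.

With $\Lambda_{ij}=V_i\partial_jd-V_j\partial_id$, the field
$$\ell=\nabla\cdot[\Lambda]=\varepsilon^{-1/2}[v]+[c],\qquad c=\nabla_x\cdot\Lambda,$$
is solenoidal. Its normal trace $c(s,x,0)\cdot n$ has zero integral and vanishes for $s\ge1$. Let $q(s)$ be harmonic with $\partial_nq=-c(s,\cdot,0)\cdot n$, and let $z=P\tilde z+\nabla q$. We set
$$y^\varepsilon=\varepsilon^{-1}U(s)+z(s)+\ell,\qquad s=t/\varepsilon,\qquad0\le t\le t_\varepsilon=\sqrt\varepsilon.$$
This field is solenoidal and tangent, and $y^\varepsilon(0)=y^0$. By (15), $y^\varepsilon(t_\varepsilon)\to y^0+\xi$ uniformly.

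Put $k_\varepsilon=1+\varepsilon^{-1/2}\langle s\rangle^{-3/2}$, so that $\int_0^{t_\varepsilon}k_\varepsilon^{8/5}dt\le C\varepsilon^{1/5}$. By (15) and the boundary condition in (14),
$$|\ell|\le Ck_\varepsilon,\qquad|\nabla y^\varepsilon|\le C\varepsilon^{-1}\langle s\rangle^{-2}+Ck_\varepsilon,\qquad|\mathcal N(y^\varepsilon)|\le Ck_\varepsilon.$$

We compute the residual modulo gradients, using $(\operatorname{rot}a)a'\equiv(a'\cdot\nabla)a+(\nabla a')^ta$ and $(\operatorname{rot}a)a\equiv(a\cdot\nabla)a$. It is the sum of
$$\begin{aligned}&\varepsilon^{-2}f_s-\varepsilon^{-1}\Delta f+\varepsilon^{-1}(\operatorname{rot}f)y^\varepsilon+\varepsilon^{-1}\big(\tilde z_s+(U\cdot\nabla)\tilde z+(\nabla U)^t\tilde z\big),\\ &-\Delta z+(\operatorname{rot}z)(z+\ell),\\ &\ell_t-\Delta\ell+\varepsilon^{-1}\big((U\cdot\nabla)\ell+(\nabla U)^t\ell\big)+(\operatorname{rot}\ell)z+(\ell\cdot\nabla)\ell.\end{aligned}$$
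By (13), the first line is supported in $\omega$; it is our control $u^\varepsilon$. The second line is $O(k_\varepsilon)$.

In the third line, $\ell\cdot\nabla d=[c]\cdot\nabla d$ is bounded. So the only term of order greater than $\varepsilon^{-1}$ is $\varepsilon^{-3/2}[F]$, where
$$F=v_s-v_{ZZ}+(U\cdot\nabla_x)v+(\nabla U)^tv+\beta Zv_Z.$$
This profile vanishes for $s\ge1$, and by (14) it is normal on $\partial\Omega$. Hence $F=\Pi_Z\nabla d+dF'$, with $\Pi$ and $F'$ smooth, rapidly decreasing in $Z$, and zero for $s\ge1$. It follows that
$$\varepsilon^{-3/2}[F]=\varepsilon^{-1}\nabla[\Pi]+\varepsilon^{-1}[ZF'-\nabla_x\Pi].$$

For $s\ge1$, each remaining term of order $\varepsilon^{-1}$ contains a second $Z$-derivative of $V$ or is quadratic in $v$. The terms of lower order are $O(k_\varepsilon)$. By (15), the remainder satisfies
$$|R^\varepsilon|\le C\varepsilon^{-1}\langle s\rangle^{-2}\Big(1+\frac d{\sqrt{\varepsilon\langle s\rangle}}\Big)^{-1}+Ck_\varepsilon,\qquad\text{so}\qquad\int_0^{t_\varepsilon}\|R^\varepsilon\|_4\,dt\le C\varepsilon^{1/8}.$$
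Lemma 3.4 gives $y(t_\varepsilon)\to y^0+\xi$ in $L^4$, and also $\int_0^{t_\varepsilon}\|y-\varepsilon^{-1}U\|\,dt\to0$. Apply (12) with $\tilde\theta=\tilde\theta^0\circ\Psi_{t/\varepsilon}^{-1}$, where $\tilde\theta^0\in C_c^\infty(\Omega)^m$ is arbitrarily close to $\theta^0$. This gives $\theta(t_\varepsilon)\to\theta^1$ in $L^2$.

*Step 4. Convergence in $W$.* The fields $\xi$ are dense in $H\cap L^4$ for the $L^4$ norm. So, for small $\tau$, we can reach in time less than $\tau$ a state within $\tau$ of $(y^1,\theta^1)$ in $L^4\times L^2$.

Let this state evolve freely for a time $\tau$. The solution exists by Lemma 3.4, applied to the stationary field $y^1$. The energy estimate gives $\int_0^\tau\|y-y^1\|_{H^1}^2dt\le C\tau^2$, so $\|y-y^1\|_{H^1}^2\le C\tau$ at some time. By (12), $\|\theta-\theta^1\|\to0$ uniformly on this interval as $\tau\to0$. ∎

## 4. Global controllability for the Boussinesq system

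A *protocol* is a finite product $S$ of compositions with cube permutations and of Neumann heat operators $e^{t_jK\Delta}$. Its *duration* is $\sum t_j$. Every protocol is a linear contraction of $L^2(\Omega)^m$.

**Lemma 4.1.** *If $S$ has duration $t$, then $(y^0,\theta^0)\rightsquigarrow_t(y^1,S\theta^0)$ for all $y^0,y^1\in W$ and $\theta^0\in L^2(\Omega)^m$.*

*Proof.* By Proposition 3.1, it suffices to treat $S=e^{tK\Delta}$ and $y^0=y^1=0$. Alternate $k$ times a free evolution of length $t/k$ with a reset of the velocity to zero, which Proposition 3.1 allows without changing $\theta$. For large $k$ the free evolutions exist and satisfy $\|y\|\le C/k$. Compare $\theta$ with a smooth solution of the heat equation by (12), and let $k\to\infty$. ∎

For two laws, write $\mu\triangleright\mu'$ if there are fields $f_k$ and protocols $S_k$, with durations tending to zero, such that the laws of $f_k$ and $S_kf_k$ converge to $\mu$ and $\mu'$. By Lemma 3.2 and the contraction property, this is equivalent to the following statement: for *all* $f,f'$ with laws $\mu,\mu'$, there are protocols $S_k$, with durations tending to zero, such that $S_kf\to f'$ in $L^2$. In particular, $\triangleright$ is transitive and closed in both arguments.

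**Proposition 4.2.** *Let $\mu_0,\mu_1$ be the laws of $\theta^0,\theta^1$. If $\theta^1\preceq\theta^0$, then $\mu_0\triangleright\mu_1$.*

The proof separates a cone of processes by an entropy, as in the thermodynamics of Feinberg and Lavine [9]. It then adds a small auxiliary mass, which recalls the catalysts of majorization theory [18]. Because protocols are contractions, this mass never has to be produced in the fluid.

*Proof. Step 1. An elementary move.* For $\xi\in\mathbb R^m$, let $\nu_\xi$ be the law of $\xi\cos\phi$ with $\phi$ uniform on $(0,2\pi)$. Let $\mu'$ and $\rho$ be nonnegative measures with finite second moments and total masses adding up to one. We claim that, for $t>0$,
$$\mu'+\rho*\nu_\xi\ \triangleright\ \mu'+\rho*\nu_{e^{-tK}\xi}.\tag{16}$$
Choose $E\subset\Omega$ and $f\in L^2(\Omega)^m$ sending $dx/|\Omega|$ to $\rho$ on $E$ and to $\mu'$ on $\Omega\setminus E$. Let $g=\xi1_E$. Then, as $k\to\infty$,
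$$e^{tk^{-2}K\Delta}(f+g\cos kx_1)-(f+e^{-tK}g\cos kx_1)\to0\quad\text{in }L^2.$$
For $f,g\in C_c^\infty$ this follows from Duhamel's formula, since the error in the equation is $O(k)$ during a time $tk^{-2}$. The general case follows by density. By periodic averaging, the laws of the two fields in parentheses converge to the two sides of (16).

*Step 2. Separation.* Let $\gamma_\delta$ be the centered Gaussian density on $\mathbb R^m$ with covariance $\delta\,\mathrm{Id}$, and let $p_i=\mu_i*\gamma_\delta$. These functions are continuous and positive, and they belong to $\mathcal Z=L^1(\mathbb R^m,(1+|z|^2)dz)$. Let $\mathcal C\subset\mathcal Z$ be the convex cone generated by
$$\rho*\nu_{e^{-tK}\xi}-\rho*\nu_\xi,\qquad0\le\rho\in C_c^\infty(\mathbb R^m),\quad\xi\in\mathbb R^m,\quad t>0.$$
We claim that $p_1-p_0\in\overline{\mathcal C}$.

Otherwise, the Hahn–Banach theorem gives a measurable $\Phi$ of at most quadratic growth such that $\int\Phi c\le0$ for all $c\in\mathcal C$, while $\int\Phi(p_1-p_0)>0$. We have
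$$\rho*\nu_{s\xi}=\rho+\tfrac{s^2}4\rho''(\xi,\xi)+O(s^4)\quad\text{in }\mathcal Z.$$
Replace $\xi$ by $s\xi$, divide by $s^2$ and let $s\to0$. Then differentiate at $t=0$. We get $\int\Phi\,\rho''(\xi,K\xi)\ge0$ for all $\xi$ and all $\rho\ge0$. This is (5) in the sense of distributions, so $\Phi*\gamma_\delta$ is an entropy. Hence
$$\int\Phi(p_1-p_0)\,dz=\int\Phi*\gamma_\delta\;d(\mu_1-\mu_0)\le0,$$
which is a contradiction.

*Step 3. Realization.* By Step 2,
$$p_1-p_0=c+e,\qquad c=\sum_l(g_l'-g_l),\qquad\|e\|_{\mathcal Z}\le\delta,$$
where the sum is finite, $g_l=\rho_l*\nu_{\xi_l}$ and $g_l'=\rho_l*\nu_{e^{-t_lK}\xi_l}$. The $g_l$ are bounded and compactly supported. So there is an integer $k$ with $k^{-1}\sum_lg_l\le\min(p_0,p_1)$.

For $0\le j\le k$, set
$$q_j=p_0+|e|+\frac jkc=\Big(1-\frac jk\Big)p_0+\frac jkp_1+|e|-\frac jke\ \ge\ \frac1k\sum_lg_l.$$
All the $q_j$ have the same mass $a=1+\int|e|$. The last inequality allows us to replace $g_l/k$ by $g'_l/k$ for each $l$ in turn, using (16). Thus $q_j/a\triangleright q_{j+1}/a$, and by transitivity
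$$\frac{p_0+|e|}a\ \triangleright\ \frac{p_1+|e|-e}a.$$
As $\delta\to0$, the two sides converge to $\mu_0$ and $\mu_1$. ∎

*Proof of Theorem 1.2.* If $\theta^1\preceq\theta^0$, Proposition 4.2 and Lemma 4.1 give $X^0\rightsquigarrow_0(y^1,\theta^1)$ for every $y^1\in W$.

Conversely, let $\Phi$ be an entropy. For smooth $y$ and $\theta$,
$$\frac d{dt}\int_\Omega\Phi(\theta)=-\frac12\int_\Omega\sum_{i,j}(\kappa_i+\kappa_j)\,\partial_{ij}\Phi(\theta)\,\nabla\theta_i\cdot\nabla\theta_j\le0.$$
In general, approximate $\theta^0$ in $L^2$ by test functions, and $y$ in $L^2_tL^\infty_x$ by smooth solenoidal tangent fields. The solutions of the scalar equations converge in $C_tL^2_x$, and $\theta\mapsto\int\Phi(\theta)$ is continuous on $L^2$. Hence $\theta(t)\preceq\theta^0$, and this condition is closed. ∎

*Proof of Example 1.4.* Necessity follows by testing with the entropies $\sum_{i,j}\xi_i\xi_jz_iz_j/(\kappa_i+\kappa_j)$.

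Conversely, suppose that the Pick matrix $\Gamma$ is positive semidefinite. Let $\gamma^s$, $0\le s\le1$, be the centered Gaussian law with covariance $(1-s+sc_ic_j)_{i,j}+\delta\,\mathrm{Id}$. For a mollified entropy $\Phi$,
$$\frac d{ds}\int\Phi\,d\gamma^s=-\frac12\int\sum_{i,j}\Gamma_{ij}(\kappa_i+\kappa_j)\,\partial_{ij}\Phi\;d\gamma^s\le0.$$
Integrate in $s$, remove the mollification, and let $\delta\to0$. ∎

*Proof of Theorem 1.3.* Let $I$ and $C_0$ be given by Theorem 1.1, and let $t_0=\min I$. We first show that any state close enough to $\bar X(t_0)$, whose scalars have the same means as $\bar\theta$, can be driven onto $\bar X$ within $I$. We use a time iteration of the kind found in [15, 16].

Suppose that, at a time $t\in I$, the difference $X-\bar X$ has norm at most $\delta$ in $\mathcal X$ and scalar part of zero mean. Put
$$\gamma=\frac1{2C_0+1},\qquad\lambda=\gamma|\log\delta|,\qquad\tau=(C_0/\lambda)^{1/4},$$
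and assume that $t+2\tau\in I$. The difference is orthogonal to the pairs $(0,c)$. By (4) and duality, there is a control on $(t,t+\tau)$, of norm at most $e^{C_0\lambda}\delta\le\delta^{1/2}$, such that the solution of (2) starting from this difference has $L^2$ norm at most $e^{-\lambda}\delta$ at time $t+\tau$.

Extend the control by zero up to $t+2\tau$. By (F3), the linear solution then has norm at most $C\tau^{-1/2}\delta^{1+\gamma}$ in $\mathcal X$.

The neglected terms $(w\cdot\nabla)w$ and $(w\cdot\nabla)\vartheta$ are bounded quadratic maps from the space of strong solutions to $L^2_tL^2_x$ and $L^2_t(H^1)'$, uniformly in $\tau\le1$. By contraction, for small $\delta$ the nonlinear solution with the same control exists, and it differs from the linear one by at most $Ce^{2C_0\lambda}\delta^2=C\delta^{1+\gamma}$. Therefore, for small $\delta$,
$$\|(X-\bar X)(t+2\tau)\|_{\mathcal X}\le\delta^{1+\gamma/2}.$$

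Iterate from $t_0$ with $\delta_j=\delta^{(1+\gamma/2)^j}$. The times $\tau_j$ decrease geometrically, and $2\sum\tau_j<|I|$ if $\delta$ is small. On the $j$-th interval, the control and the strong norm of $X-\bar X$ are $O(\delta_j^{1/2})$. We obtain an $L^2$ control and a strong solution that equals $\bar X$ at time $t_0+2\sum\tau_j$. Afterwards we take $u=0$.

The means of the scalars are conserved. In case (a), the free evolution is close to $\bar X(t_0)$ at time $t_0$, and the result follows. In case (b), Theorem 1.2 brings the state arbitrarily close to $\bar X^0$ in an arbitrarily short time. The free evolution up to time $t_0$ then ends arbitrarily close to $\bar X(t_0)$, and we conclude in the same way.

Finally, let $\mathcal G=\bigcap_k\bigcup_{T<1/k}\mathcal G_T$. Each union is open and dense in $\mathcal X$ by (F1), so $\mathcal G$ is a dense $G_\delta$. For $\bar X^0\in\mathcal G$, the condition $\bar\theta^0\preceq\theta^0$ is sufficient by (b). It is necessary because Theorem 1.2 gives $\bar\theta(T)\preceq\theta^0$ for arbitrarily small $T$. ∎

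**Some open problems.** Theorem 1.3 does not identify the exceptional trajectories. One may ask whether, for distinct diffusivities, it holds for every trajectory with no constant scalar. The dimension count of Proposition 2.2 also leaves open the case of repeated diffusivities.

Theorem 1.2 concerns the states reached before time $T$. At time exactly $T$ there are further constraints, since each variance decays at least exponentially whatever the control. We do not know how to describe that smaller set.

The cancellation in Step 2 of Proposition 3.1 uses the linearity of the Navier condition. The nonlinear friction laws of [21] and no-slip walls are not covered here. For the latter, the oscillating boundary layers of [19] are a natural starting point.
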